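# ORACLE EFFICIENT TRUNCATED STATISTICS WITHOUT VARIANCE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of learning a $k$-parameter exponential family from samples truncated to a set $S$ of mass at least $\alpha$. The main theorem of Karatapanis, Kontonis and Tzamos (2025) states that the truncated density can be learned efficiently, to KL error $\epsilon$, while sampling only from models that give $S$ mass $\Omega(\alpha)$. We give a short proof of this theorem. Its statistical part consists of two applications of Markov's inequality to a likelihood ratio, and its optimization part is the classical center of gravity method. It needs no covariance estimates for truncated distributions, no analysis of stochastic gradient descent, and no estimation of survival masses. It also improves the dependence on the accuracy from $1/\epsilon^2$ to $1/\epsilon$, for both samples and oracle calls.

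## 1 INTRODUCTION

In truncated statistics, a draw from a population is recorded only if it lands in a survival set $S\subseteq\mathbb R^d$. Efficient estimation from such data began with Daskalakis et al. (2018) for Gaussians and was extended to exponential families by Lee et al. (2023). These algorithms repeatedly sample from their current model conditioned on $S$. This becomes expensive whenever that model gives $S$ little mass.

**Learning truncated exponential families.** We consider densities $p_\theta(x)=h(x)\exp(\langle\theta,T(x)\rangle-A(\theta))$, with sufficient statistic $T:\mathbb R^d\to\mathbb R^k$ and log-partition function $A$. We write $p_\theta^S$ for $p_\theta$ conditioned on $S$. The learner sees samples from $p^S_{\theta^*}$ and knows that $p_{\theta^*}(S)\ge\alpha$.

Karatapanis et al. (2025) showed how to learn $p^S_{\theta^*}$ while keeping the survival mass at $\Omega(\alpha)$ throughout. Much of their proof is spent controlling the moments of truncated distributions and the noise of stochastic gradients. This raises the following question.

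> *Can the same guarantee be proved without controlling the variance of the gradients?*

We show that it can, and that the resulting bounds are stronger.

### 1.1 OUR CONTRIBUTIONS

We use the assumptions and the oracle of Karatapanis et al. (2025).

**Definition 1.1** (Strongly convex and smooth families). *The parameter space $\{\theta:A(\theta)<\infty\}$ is open, and throughout it*
$$\lambda I\preceq\nabla^2A(\theta)=\mathbf{Cov}_{x\sim p_\theta}[T(x)]\preceq LI .$$

Such a parameter space is all of $\mathbb R^k$. Indeed, the upper bound keeps $A$ bounded on any segment leading to a boundary point, so by Fatou's lemma $A$ is finite at that point, contrary to openness. Appendix A treats families for which the bounds hold only on a convex subset of the parameters.

**Definition 1.2** (Truncated sample oracle). *On input $\theta$, a $\beta$-truncated sample oracle returns a fresh sample from $p_\theta^S$ if $p_\theta(S)\ge\beta$. Nothing is promised on other inputs.*

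Arithmetic and evaluations of $T$, $A$ and $\nabla A$ have unit cost. Like the original algorithm, ours starts from a near-minimizer of the non-truncated negative log-likelihood, which we treat as a given subroutine. Gradient descent finds such a point in a number of steps logarithmic in the size of the initial gradient.

Put $\ell=2+\lceil\log(1/\alpha)\rceil$. We regard $\lambda$ and $L$ as known constants. The notation $\widetilde O$ hides powers of $\log(k\ell/\epsilon)$, and never a power of $\ell$.

**Theorem 1.3** (Truncated exponential families). *Let the family satisfy Definition 1.1, let $p_{\theta^*}(S)\ge\alpha$, and let $0<\epsilon\le1$. There is an algorithm that takes $\widetilde O(k\ell/\epsilon)$ samples from $p^S_{\theta^*}$, calls an $(\alpha/8)$-truncated sample oracle $\widetilde O(k\ell^2/\epsilon)$ times, and runs in time $\mathrm{poly}(k,1/\epsilon,\ell)$. With probability at least $99\%$, every queried parameter $\theta$ satisfies $p_\theta(S)\ge p_{\theta^*}(S)/8$, and the output $\hat\theta$ satisfies*
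$$\mathrm{KL}(p^S_{\theta^*}\,\|\,p^S_{\hat\theta})\le\epsilon .$$

This implies Theorem 1.5 (restated as Theorem 3.4) of Karatapanis et al. (2025), which allows $\widetilde O(k\ell/\epsilon^2)$ samples and $\widetilde O(k\ell^2/\epsilon^2)$ calls to an $\Omega(\alpha)$-truncated oracle.

### 1.2 OUR TECHNICAL CONTRIBUTION

Let $\mathcal L_S$ be the truncated negative log-likelihood. Let $g$ be its stochastic gradient at $\theta$, computed from $b$ oracle samples. For every fixed $u$ there is an exact identity:
$$\mathbf E\,e^{b\langle g,u-\theta\rangle}=e^{b(\mathcal L_S(u)-\mathcal L_S(\theta))}.$$
By Markov's inequality, $g$ satisfies the subgradient inequality at $u$ up to an error of about $1/b$. This holds regardless of the dimension and of the variance of $g$.

The vector $g$ may still be far from the true gradient. However, a cutting plane method only needs the subgradient inequality at the single point $u=\theta^*$, together with a crude bound on $\|g\|$ that follows from the same identity. The method also produces an affine function that certifies its accuracy. This certificate tells us when to stop enlarging the search region, so we never have to evaluate $\mathcal L_S$.

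### 1.3 RELATED WORK

Estimation with an unknown survival set is studied by Kontonis et al. (2019), Lee et al. (2024), and Vári-Kakas & Wiedmer (2026), under structural assumptions on $S$. Zampetakis & Zhou (2025) optimize the empirical truncated likelihood, as we do. Their analysis uses its strong convexity, which they obtain from further assumptions on the family. We know of no earlier proof of the theorem considered here other than the original one.

Our tools are classical.

- The center of gravity method is due to Levin (1965) and Newman (1965). Accuracy certificates are due to Nemirovski et al. (2010), and Gladin et al. (2023) extend them to inexact subgradients. Lemma 3.5 is a basic case of this theory, proved here for completeness.
- Lemma 3.1 averages likelihood ratios as in Robbins (1970), and uses the shrinking argument of Blum & Kalai (1999).
- Lemma 3.2 splits off a tail in the manner of Wong & Shen (1995).
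- Lemma 3.4 is the bound of Chernoff (1952), read as a subgradient inequality.

#### 1.3.1 COMPARISON TO KARATAPANIS ET AL. (2025)

**Shared ideas.** Three ideas come from that paper (Observation 3.8 and Appendix C). Sub-level sets of the non-truncated loss control the survival mass. These sets should be enlarged in unit steps. By convexity, little progress in one step implies little progress in all later steps. We use none of that paper's lemmas.

**Statistics.** The original proof bounds truncated means and covariances, derives sub-exponential tails, applies Bernstein's inequality, and bounds the gradient variance (its Lemmas 3.5–3.7, 3.11 and 3.13). We use Markov's inequality twice, together with one scalar inequality.

**Optimization.** The original proof analyzes projected SGD, repeats it to amplify the success probability, and compares the constrained minimizers of successive levels. We use one volume argument and one convex combination. This choice favors a short proof over practical speed, since computing approximate centroids costs a larger polynomial than taking gradient steps.

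**Stopping.** The original stopping rule estimates $p_\theta(S)$ by membership queries. Ours accesses $S$ only through the data and the oracle of Definition 1.2.

## 2 PRELIMINARIES

We write $B(\theta,r)$ for the closed Euclidean ball and $e_1,\dots,e_k$ for the standard basis. A point is a *center* of a convex body $V\subset\mathbb R^k$ if every closed halfspace containing the point contains at least a third of the volume of $V$.

**Fact 2.1** (Centers).

*(a) The centroid of a convex body is a center (Grünbaum, 1960).*

*(b) Suppose $V$ has a separation oracle and fills at least a fraction $\nu$ of a given ball containing it. Then a center can be found with probability $1-\delta$ in time $\mathrm{poly}(k,\log(1/\nu),1/\delta)$, by averaging nearly uniform points of $V$ (Dyer et al., 1991; Bertsimas & Vempala, 2004).*

Part (b) is needed only for the running time, as is the polynomial-time solvability of convex programs (Grötschel et al., 1988).

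### 2.1 TRUNCATED STATISTICS

The truncated densities form an exponential family with convex log-partition function $A_S(\theta)=A(\theta)+\log p_\theta(S)$. Thus, for all $\theta$ and $u$,
$$\mathbf E_{z\sim p_\theta^S}\,e^{\langle u-\theta,T(z)\rangle}=e^{A_S(u)-A_S(\theta)}.\tag{1}$$

**Non-truncated and truncated losses.** Given independent samples $x_1,\dots,x_n\sim p^S_{\theta^*}$, let $\hat\mu=\frac1n\sum_iT(x_i)$ and $\mu^*=\mathbf E\hat\mu$. Up to a common additive constant, the empirical negative log-likelihoods are
$$\mathcal L(\theta)=A(\theta)-\langle\theta,\hat\mu\rangle,\qquad \mathcal L_S(\theta)=A_S(\theta)-\langle\theta,\hat\mu\rangle .$$
The learner can evaluate $\mathcal L$ but not $\mathcal L_S$. Define the excess loss and its expectation by
$$\Delta(\theta)=\mathcal L_S(\theta)-\mathcal L_S(\theta^*),$$
$$D(\theta)=\mathrm{KL}(p^S_{\theta^*}\|p^S_\theta)=A_S(\theta)-A_S(\theta^*)-\langle\theta-\theta^*,\mu^*\rangle .$$
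Both functions are convex and vanish at $\theta^*$. Their difference is linear in $\theta-\theta^*$. By definition,
$$\log\frac{p_\theta(S)}{p_{\theta^*}(S)}=\Delta(\theta)-\big(\mathcal L(\theta)-\mathcal L(\theta^*)\big).\tag{2}$$

The analysis takes place in a fixed ball $U$. Set
$$R=4\sqrt{\ell/\lambda},\qquad U=B(\theta^*,2R),\qquad M=4LR^2+2\ell=O(\ell).$$
We have $A_S\le A$ everywhere and $A_S(\theta^*)\ge A(\theta^*)-\ell$. Hence, for $\|v\|\le2R$,
$$\begin{aligned}\Delta(\theta^*+v)+\Delta(\theta^*-v)&=D(\theta^*+v)+D(\theta^*-v)\\&\le A(\theta^*+v)+A(\theta^*-v)-2A(\theta^*)+2\ell\;\le\; M.\end{aligned}\tag{3}$$

## 3 LEARNING TRUNCATED DENSITIES

**Roadmap to the proof.**

1. **The data.** No parameter in $U$ fits the data much better than $\theta^*$. Given this, small excess loss implies small KL divergence (Section 3.1).
2. **The feasible region.** The same event locates $\theta^*$ in a known sub-level set of $\mathcal L$ and identifies the parameters that are safe to query (Section 3.2).
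3. **The algorithm.** We compute a certificate on each sub-level set (Section 3.3). It stops the search at most two levels above $\theta^*$ (Section 3.4).

### 3.1 THE EMPIRICAL LIKELIHOOD

Set
$$H=2M+2\log\frac4\epsilon,\qquad \zeta=\frac{\epsilon}{32H},\qquad n=\Big\lceil\frac4\zeta\Big(k\log\frac{4M}{\zeta}+6\Big)\Big\rceil=\widetilde O\Big(\frac{k\ell}{\epsilon}\Big).$$
Call the data *good* if $\Delta\ge-\zeta$ on $U$. This is the only property of the data that we use.

**Lemma 3.1** (The true parameter is nearly optimal). *The data are good with probability at least $1-1/300$.*

*Proof.* For each $\theta$, the likelihood ratio $e^{-n\Delta(\theta)}=\prod_i p^S_\theta(x_i)/p^S_{\theta^*}(x_i)$ has mean one. So does its average $Z$ over uniform $\theta\in U$.

Suppose that $\min_U\Delta=-m<-\zeta$, and let $\theta'$ attain the minimum. By (3), $\Delta\le M+m$ on $U$. Put $t=\zeta/(4M)\le1/4$. On the set $(1-t)\theta'+tU\subseteq U$, convexity gives
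$$\Delta\le-(1-t)m+t(M+m)\le-m/2+\zeta/4\le-\zeta/4 .$$
Therefore $Z\ge t^ke^{n\zeta/4}\ge e^6>300$. By Markov's inequality, this has probability at most $1/300$. $\square$

**Lemma 3.2** (From excess loss to KL divergence). *If the data are good, every $\theta\in U$ with $\Delta(\theta)<\epsilon/4$ has $D(\theta)<\epsilon$.*

*Proof.* Let $s=1/(8H)$, so that $\zeta=s\epsilon/4$, and let $\psi(y)=e^y-1-y\ge0$. For every real $y$,
$$\psi(sy)\le s^2H\,\psi(y)+s\,e^{-y-H/2}.\tag{4}$$
There are three cases.

- If $y\ge0$, the power series gives $\psi(sy)\le s^2\psi(y)$.
- If $-H\le y<0$, then $\psi(sy)\le s^2y^2/2$, while $\psi(y)\ge y^2/(2+|y|)\ge y^2/(2H)$. Here we used $e^{-a}\ge(2-a)/(2+a)$ for $a\ge0$.
- If $y<-H$, then $\psi(sy)\le s|y|\le se^{|y|/2}\le se^{-y-H/2}$.

Now suppose that $D(\theta)\ge\epsilon$. Moving $\theta$ toward $\theta^*$ preserves $\Delta(\theta)<\epsilon/4$, so we may assume $D(\theta)=\epsilon$. Write $v=\theta-\theta^*$ and $X=\langle v,T(x)-\mu^*\rangle$, where $x\sim p^S_{\theta^*}$.

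Then $\mathbf EX=0$, and (1) gives $\mathbf Ee^{aX}=e^{D(\theta^*+av)}$ for all real $a$. In particular $\mathbf E\psi(X)=e^\epsilon-1\le2\epsilon$. Also $\mathbf Ee^{-X}\le e^M$, by (3) and $D\ge0$. Taking expectations in (4),
$$D(\theta^*+sv)=\log\big(1+\mathbf E\psi(sX)\big)\le2s^2H\epsilon+se^{M-H/2}=s\epsilon/2 .$$
Since $\Delta-D$ is linear in $\theta-\theta^*$,
$$\Delta(\theta^*+sv)=D(\theta^*+sv)+s\big(\Delta(\theta)-\epsilon\big)<s\epsilon/2-3s\epsilon/4=-\zeta .$$
This is impossible for good data. $\square$

### 3.2 THE FEASIBLE REGION

Let $\theta_0$ satisfy $\mathcal L(\theta_0)\le\min\mathcal L+1$, and define the convex sets
$$K_r=\{\theta:\mathcal L(\theta)\le\mathcal L(\theta_0)+r\}.$$

**Lemma 3.3** (Sub-level sets). *If the data are good, then:*

*(a) $\theta^*\in K_\ell\subseteq B(\theta^*,R)$.*

*(b) Every $\theta\in K_\ell$ with $\mathcal L(\theta)\le\mathcal L(\theta^*)+2$ has $p_\theta(S)\ge p_{\theta^*}(S)/8$.*

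*Proof.* Write $F=\mathcal L-\mathcal L(\theta^*)$. By (2) and $p_\theta(S)\le1$, we have $F\ge-\zeta+\log\alpha\ge-\ell$ on $U$. If $\|\theta-\theta^*\|=R$, strong convexity gives
$$-\ell\le F\Big(\frac{\theta+\theta^*}2\Big)\le\frac{F(\theta)}2-\frac{\lambda R^2}8=\frac{F(\theta)}2-2\ell .$$
So $F\ge2\ell$ on this sphere and, by convexity, outside it. It follows that $F\ge-\ell$ everywhere. At $\theta_0$ this says that $\theta^*\in K_\ell$. On $K_\ell$ we have $F\le\ell+1<2\ell$, so $K_\ell$ lies inside the sphere. This proves (a).

For (b), equation (2) gives $p_\theta(S)/p_{\theta^*}(S)\ge e^{-\zeta-2}\ge1/8$. $\square$

### 3.3 CUTTING PLANES FROM SAMPLES

Fix the data. For independent samples $z_1,\dots,z_b\sim p_\theta^S$, the *sampled gradient* at $\theta$ is
$$g=\frac1b\sum_{j=1}^bT(z_j)-\hat\mu .$$

**Lemma 3.4** (Subgradient inequality at a fixed point). *For fixed $\theta$, $u$ and $\xi>0$, with probability at least $1-e^{-b\xi}$,*
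$$\langle g,u-\theta\rangle\le\Delta(u)-\Delta(\theta)+\xi.\tag{5}$$

*Proof.* By (1), $\mathbf Ee^{b\langle g,u-\theta\rangle}=e^{b(\Delta(u)-\Delta(\theta))}$. Apply Markov's inequality. $\square$

The center of gravity method on a convex body $K$ starts from $V_1=K$. In round $i$, it queries a center $\theta_i$ of $V_i$, receives a vector $g_i$, and sets
$$c_i(u)=\langle g_i,\theta_i-u\rangle,\qquad V_{i+1}=\{u\in V_i:c_i(u)\ge0\}.$$
The next lemma holds for arbitrary vectors $g_i$.

**Lemma 3.5** (Accuracy certificate). *Run the method for $N\ge3k\log(1+2G/\xi)$ rounds, and suppose that $|c_i|\le G$ on $K$ for every $i$. Then some convex combination $c=\sum_iw_ic_i$ satisfies $c\le\xi/2$ on $K$.*

*Proof.* If some $g_i$ is zero, take $c=c_i$. Otherwise each round removes at least a third of the volume, so $\mathrm{vol}(V_{N+1})\le(2/3)^N\mathrm{vol}(K)$.

If no suitable combination exists, the minimax theorem gives a point $u\in K$ with $c_i(u)>\xi/2$ for all $i$. Put $t=\xi/(\xi+2G)$. On $(1-t)u+tK$, every $c_i$ is at least $(1-t)\xi/2-tG=0$. This set therefore lies in $V_{N+1}$. Hence $t^k\le(2/3)^N<e^{-N/3}\le t^k$, a contradiction. $\square$

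### 3.4 THE PROOF OF THEOREM 1.3

Set
$$\xi=\frac{\epsilon}{20\ell},\qquad G=4M\sqrt k,\qquad N=\Big\lceil3k\log\Big(1+\frac{2G}\xi\Big)\Big\rceil,\qquad b=\Big\lceil\frac{\log(300(2k+1)\ell N)}{\xi}\Big\rceil .$$

---

**Algorithm 1** Learning a truncated density

1. Draw $n$ samples from $p^S_{\theta^*}$ and find $\theta_0$.
2. For stages $r=1,\dots,\ell$:
   - (a) Run $N$ rounds of the center of gravity method on $K_r$. Answer each query with a sampled gradient computed from $b$ fresh oracle calls.
   - (b) Find a convex combination $c=\sum_iw_ic_i$ with $c\le\xi$ on $K_r$. Put $\hat\theta=\sum_iw_i\theta_i$.
   - (c) Compute $\max_{K_\ell}c$ to within $\xi$. If the result is at most $3\ell\xi$, return $\hat\theta$.

---

The algorithm aborts if a step fails or exceeds its time bound. It uses $n=\widetilde O(k\ell/\epsilon)$ samples and at most $\ell Nb=\widetilde O(k\ell^2/\epsilon)$ oracle calls.

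We first analyze it with an ideal oracle, which samples from $p_\theta^S$ for every $\theta$. Consider the following three events.

- The data are good.
- At every query $\theta_i$, inequality (5) holds at the $2k+1$ points $u=\theta^*$ and $u=\theta_i\pm Re_j$.
- Every center is computed correctly.

The first fails with probability at most $1/300$, by Lemma 3.1. So does the second, by Lemma 3.4 and a union bound, because the test points are determined before the batch is drawn. Using Fact 2.1(b) with $\delta=1/(300\ell N)$ adds at most $1/300$ for the third. Thus all three hold with probability at least $99\%$, and we assume them from now on.

**The certificates exist.** By Lemma 3.3(a), the test points lie in $U$. There $-\zeta\le\Delta\le M+\zeta$, by (3). So (5) at $\theta_i\pm Re_j$ gives
$$R\,|\langle g_i,e_j\rangle|\le M+2\zeta+\xi\le2M .$$
Since $K_\ell$ has diameter at most $2R$, we get $|c_i|\le G$ on $K_\ell$. Lemma 3.5 shows that step (b) is feasible, with slack $\xi/2$.

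At $u=\theta^*$, inequality (5) reads $c_i(\theta^*)\ge\Delta(\theta_i)-\xi$. Averaging and using convexity, at every stage we have
$$c(\theta^*)\ge\Delta(\hat\theta)-\xi\ge-2\xi.\tag{6}$$

**The output is accurate.** The test in step (c) passes at stage $\ell$ at the latest, since then $c\le\xi$ on $K_\ell$. Whenever it passes, (6) and $\theta^*\in K_\ell$ give
$$\Delta(\hat\theta)\le c(\theta^*)+\xi\le(3\ell+2)\xi<\epsilon/4 .$$
Lemma 3.2 yields $\mathrm{KL}(p^S_{\theta^*}\|p^S_{\hat\theta})<\epsilon$.

**Every query is safe.** Suppose that stage $r$ is run and $\theta^*\in K_{r-1}$. For any $u\in K_\ell$, the point $u'=(1-1/\ell)\theta^*+u/\ell$ lies in $K_r$, by convexity of $\mathcal L$. Since $c$ is affine, (6) gives
$$c(u)=\ell\,c(u')-(\ell-1)\,c(\theta^*)\le\ell\xi+2(\ell-1)\xi=(3\ell-2)\xi .$$
So the test passes and the algorithm stops.

Consequently, stage $r+1$ is run only if $\mathcal L(\theta^*)>\mathcal L(\theta_0)+r-1$. In that case $\mathcal L\le\mathcal L(\theta^*)+2$ on $K_{r+1}$. The same bound holds on $K_1$ by the choice of $\theta_0$. By Lemma 3.3(b), every query satisfies
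$$p_{\theta_i}(S)\ge p_{\theta^*}(S)/8\ge\alpha/8 .$$

A run with the real oracle can be coupled with the ideal run so that they agree until the first query of mass below $\alpha/8$. On our three events there is no such query. All the conclusions therefore hold for the real oracle.

**Running time.** Each $K_r$, for $1\le r\le\ell$, has a separation oracle given by $\mathcal L$ and $\nabla\mathcal L$. It lies in $B(\theta_0,2R)$ and contains the ball of radius $\sqrt{2/L}$ around the minimizer of $\mathcal L$. Every cut keeps at least a third of the volume, so Fact 2.1(b) applies to each $V_i$ with $\log(1/\nu)=O(N+k\log\ell)$. Steps (b) and (c) are convex programs, solved to accuracy $\xi/2$, and neither involves $S$. The total time is $\mathrm{poly}(k,1/\epsilon,\ell)$. $\square$

## REFERENCES

D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.

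A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 1952.

C. Daskalakis, T. Gouleakis, C. Tzamos, and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 1991.

E. Gladin, A. Gasnikov, and P. Dvurechensky. Accuracy certificates for convex minimization with inexact oracle. arXiv:2310.00523, 2023.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

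K. Karatapanis, V. Kontonis, and C. Tzamos. Oracle efficient truncated statistics. *ICLR*, 2025.

V. Kontonis, C. Tzamos, and M. Zampetakis. Efficient truncated statistics with unknown truncation. *FOCS*, 2019.

J. H. Lee, A. Wibisono, and M. Zampetakis. Learning exponential families from truncated samples. *NeurIPS*, 2023.

J. H. Lee, A. Mehrotra, and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.

A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 1965.

A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

D. J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 1965.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.

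A. Vári-Kakas and M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.

M. Zampetakis and F. Zhou. Private statistical estimation via truncation. arXiv:2505.12541, 2025.

## A RESTRICTED PARAMETER SETS

This appendix is not needed for Theorem 1.3. For some families, such as Gaussians with unknown covariance, the bounds of Definition 1.1 hold only on part of the parameter space. It is then customary to assume that $\theta^*$ lies a fixed distance inside that part (Lee et al., 2024). The same proof applies with different constants.

Suppose the bounds hold on a closed convex subset $\Theta$ of the parameter space, given by a separation oracle. Suppose also that $B(\theta^*,2\rho)\subseteq\Theta$ for a known constant $0<\rho\le R$. Define
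$$\Theta'=\{\theta:\theta\pm\rho e_j\in\Theta\text{ for all }j\},$$
so that $B(\theta^*,\rho)\subseteq\Theta'\subseteq\Theta$. Take $\theta_0$ to minimize $\mathcal L$ over $\Theta'$ to within $1$, and intersect every $K_r$ with $\Theta'$.

**Proposition A.1.** *In this setting, Theorem 1.3 holds with $\widetilde O(k\ell^{3/2}/\epsilon)$ samples and with its other conclusions unchanged.*

This costs a factor $\sqrt\ell$ in samples compared with Theorem 1.3. It remains below the order $k\ell^2/\epsilon^2$ of samples drawn in the proof of Karatapanis et al. (2025, Appendix C.2).

*Proof.* Put $\tau=\rho/R\le1$, and redefine
$$U=\Theta\cap B(\theta^*,2R),\quad M=4LR^2+\frac{2\ell}\tau,\quad H=2M+\frac2\tau\log\frac4{\tau\epsilon},\quad G=\frac{4M\sqrt k}\tau .$$
If $\theta^*+v\in U$, then $\theta^*-\tau v\in U$. The computation in (3) now gives
$$\Delta(\theta^*+v)+\tau^{-1}\Delta(\theta^*-\tau v)=D(\theta^*+v)+\tau^{-1}D(\theta^*-\tau v)\le M .$$
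The remaining changes are as follows.

- **Lemma 3.1.** The upper bound on $U$ becomes $\Delta\le M+m/\tau$. Since $t=\zeta/(4M)\le\tau/4$, we still have $\Delta\le-m/2+\zeta/4$ on the shrunken set.
- **Lemma 3.2.** Replace the last term of (4) by $(s/\tau)e^{-\tau(y+H/2)}$, which is at least $s|y|$ for $y<-H$. Since $\mathbf Ee^{-\tau X}\le e^{\tau M}$, its expectation is again at most $s\epsilon/4$.
- **Lemma 3.3.** The proof applies as written inside $\Theta$.
- **Test points.** Use $\theta_i\pm\rho e_j\in U$. They give $\rho|\langle g_i,e_j\rangle|\le M+\zeta/\tau+\zeta+\xi\le2M$, and hence $|c_i|\le G$ on $K_\ell$.
- **Running time.** For $\|v\|\le\rho$, smoothness and the proof of Lemma 3.3 give
$$\mathcal L(\theta^*+v)\le2\mathcal L(\theta^*)-\mathcal L(\theta^*-v)+L\rho^2\le\mathcal L(\theta_0)+M .$$
So $K_1$ contains $(1-1/M)\theta_0+B(\theta^*,\rho)/M$, a ball of radius $\rho/M$.

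Finally, $H=\widetilde O(\ell^{3/2})$, which gives the stated sample size. The quantities $N$ and $b$ change only inside logarithms. $\square$
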